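# Generalized Minimax Regret with an Evaluation Oracle: Query Lower Bounds for Focal Sets of Size at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized minimax regret version of a linear program with $n$ variables and $l$ cost scenarios, where a 2-monotone capacity on the scenarios is given by an evaluation oracle. Call a solution $\rho$-optimal if the strictly better solutions fill at most a fraction $\rho$ of the volume of the feasible set. A classical cutting-plane method finds one with $O(l\log(1/\rho))$ queries. For $2\le n\le l/16$ and $(n/l)^n\le\rho<1/64$, we prove that no randomized algorithm improves on this by more than a constant factor. This holds even on the unit cube, and even for belief functions whose focal sets have at most two elements. For the same range of $n$, exact optimization requires $\Omega(nl\log(l/n))$ queries. On the cube, the latter bound is tight when $n$ is fixed and, for these belief functions, when $n$ is proportional to $l$. The hard instances use rational numbers of polynomial length but of widely different magnitudes.

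**Keywords:** Minimax regret · Belief functions · Capacities · Linear programming · Query complexity.

## 1 Introduction

Partial knowledge about the costs of an optimization problem can be described by a belief function or, more generally, by a capacity. It is then natural to look for a solution with the smallest upper expected regret, a criterion that goes back to Yager [12]. Vu, Afifi, Lefèvre and Pichon [11] proved that this problem is polynomially solvable for linear programs with $l$ scenarios, provided that the capacity is 2-monotone and accessible through an oracle. Both their ellipsoid algorithm and the subgradient approach that they suggest spend $l$ queries per iteration.

One may hope to do much better. Successive subgradients come from the same capacity, so old answers might be reused, and an algorithm is free to ask about sets that occur in no subgradient computation. The hope seems best founded when all focal sets are singletons or pairs, since every answer is then a linear equation in the same $O(l^2)$ unknowns.

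We show that such savings are limited to a constant factor. For $n$ variables, $2\le n\le l/16$, each halving of the volume of better solutions costs $\Theta(l)$ queries on average, for up to $n\log(l/n)$ halvings. In particular, when $n$ is proportional to $l$, finding an optimal solution takes as many queries, up to a constant factor, as reading the mass of every pair. The lower bound allows randomization and unlimited computation. It also holds for a stronger oracle that returns the total mass of any family of focal sets.

The closest earlier work concerns the minimization of a submodular function on $l$ elements, because our objective is a Lovász extension composed with a known affine map. Chakrabarty, Lee, Sidford and Wong [4] showed that this task needs $\Omega(l)$ subgradients, which gives a quadratic bound only for algorithms restricted to computing subgradients. For unrestricted deterministic algorithms, Graur et al. [6] proved a bound of $2l$ queries, and showed that their technique of perturbing edge weights cannot give more than $l+1$. They also obtained $\binom l2$ for the variant that excludes the empty and full sets, using general submodular functions. Chakrabarty, Graur, Jiang and Sidford [3] raised the deterministic bound for the standard problem to $\Omega(l\log l)$. Lower bounds for general convex functions are known for first-order oracles [8], binary first-order oracles [2] and exact function values [13], but those oracles give no access to an underlying set function. To our knowledge, no published superlinear randomized bound applies to the problem studied here. We claim no new bound for submodular minimization itself.

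Our proof borrows three ideas: layers with geometrically decreasing weights [3], perturbations in the kernel of the queries [6], and the masking of a small number by a much larger random one, known in cryptography as smudging [1]. It adds a dimension count showing that a query cannot serve many layers at once, although its answer may involve all of them.

Sections 2 and 3 fix the setting, and Section 4 records the upper bounds. The lower bound is proved in Section 5. Section 6 draws the consequences for exact optimization, and Section 7 concludes.

## 2 Belief functions and capacities

Let $\Omega$ be a set of $l$ elements. A mass function is a map $m:2^\Omega\to[0,1]$ with total sum 1 and $m(\emptyset)=0$. Its focal sets are the sets of positive mass, and its belief function is $Bel(S)=\sum_{F\subseteq S}m(F)$ [10]. We call $Bel$ *2-additive* if every focal set has at most two elements. In this case $m$ can be recovered from the $l(l+1)/2$ values of $Bel$ on singletons and pairs.

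A capacity is a monotone set function $\mu$ with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. It is 2-monotone if it is supermodular, as every belief function is [5]. We write $\mathcal M(\mu)$ for the set of probability vectors that dominate $\mu$ on every subset of $\Omega$.

Throughout, $\log$ is in base 2, $z^+=\max(z,0)$, and $\|\cdot\|$ is the largest absolute value of an entry of a vector or matrix.

## 3 Problem Formulation

### 3.1 The generalized minimax regret criterion

Let $\mathcal X=\{x\in\mathbb R^n_{\ge0}:Mx\le b\}$ be a full-dimensional polytope, where $M$ has $q$ rows, and let $\Omega=\{c^1,\dots,c^l\}\subset\mathbb R^n$. The regret of $x$ in scenario $c$ is $R(x,c)=c^Tx-\min_{y\in\mathcal X}c^Ty$. The problem of [11] is

$$\min_{x\in\mathcal X}f(x),\qquad f(x):=\max_{p\in\mathcal M(\mu)}\sum_{i=1}^lp_iR(x,c^i).\tag{CGMR}$$

When $\mu$ is a belief function, $f$ is Yager's criterion:

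$$f(x)=\sum_Fm(F)\max_{c\in F}R(x,c).\tag{1}$$

### 3.2 Queries and accuracy

**Assumption 1.** The algorithm knows $\mathcal X$ and $\Omega$. It learns about $\mu$ by adaptively choosing sets $S\subseteq\Omega$ and receiving the exact values $\mu(S)$. Its cost is the worst-case number of these *evaluation queries*.

For belief functions we also consider *sum queries*, which specify a family $\mathcal G\subseteq2^\Omega$ and return $\sum_{F\in\mathcal G}m(F)$. Evaluating a belief, a plausibility, a commonality or a single mass is a sum query.

For $0\le\rho<1$, a point $x\in\mathcal X$ is *$\rho$-optimal* if

$$\operatorname{vol}\{y\in\mathcal X:f(y)<f(x)\}\le\rho\operatorname{vol}(\mathcal X).$$

Since $f$ is continuous, 0-optimal means optimal.

## 4 When the capacity is 2-monotone

We use the following fact from [11, Remark 3 and Proposition 4]. Let $\mu$ be 2-monotone, and number the scenarios by decreasing regret at $x$. Then

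$$p_i=\mu(\{c^i,\dots,c^l\})-\mu(\{c^{i+1},\dots,c^l\})$$

attains the maximum in (CGMR), and $\eta=\sum_ip_ic^i$ is a subgradient of $f$ at $x$. Thus $l$ queries give both $f(x)$ and $\eta$. Moreover, $f$ is affine on any set of points that share an ordering of the regrets.

The next proposition follows from classical cutting-plane arguments, and is included for comparison.

**Proposition 1.** *Let $\mu$ be 2-monotone. With no restriction on computation time, a deterministic algorithm can find*

*(i) a $\rho$-optimal solution with $O(l\log(1/\rho))$ evaluation queries, for $0<\rho\le1/2$;*

*(ii) an optimal solution with $O(n^2l\log(l+n+q))$ evaluation queries.*

*Proof.* Each step chooses a point $x$, computes $f(x)$ and $\eta$, and discards all $y$ with $\eta^T(y-x)\ge0$. No discarded point is better than $x$. At the end we return the best point chosen.

For (i), start from $\mathcal X$ and choose the center of gravity of the remaining set, as in the method of Levin and Newman (see [8]). A closed halfspace containing the center of gravity of a convex body contains at least a fraction $1/e$ of its volume [7]. Hence $O(\log(1/\rho))$ steps suffice.

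For (ii), consider the at most $H=q+n+\binom l2$ hyperplanes given by the constraints of $\mathcal X$ and the equations $R(x,c^i)=R(x,c^j)$. Their arrangement has at most $H^n$ vertices in $\mathcal X$, and one of these is optimal. By the centerpoint theorem [9], the convex hull of the remaining vertices has a point $x$ such that every closed halfspace containing $x$ contains at least a fraction $1/(n+1)$ of them. With this choice of $x$, no vertex remains after $O(n^2\log H)$ steps. □

## 5 When focal sets have at most two elements

Our main result is the following.

**Proposition 2.** *Let $2\le n\le l/16$, $0\le\rho<1/64$ and $\mathcal X=[0,1]^n$. There are a set $\Omega$ of $l$ scenarios and a finite family of 2-additive belief functions on $\Omega$ with the following property. Any randomized algorithm that returns a $\rho$-optimal solution with probability at least $2/3$ on each member of the family needs at least*

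$$\frac l{288}\,\min\Big\{\log\frac1\rho,\ n\log\frac ln\Big\}$$

*sum queries, where $\log(1/0)=\infty$. All members have the same focal sets, and all costs and masses are rational numbers of length polynomial in $l$.*

Consequently, Proposition 1(i) is optimal up to a constant factor for $2\le n\le l/16$ and $(n/l)^n\le\rho<1/64$.

The proof requires a construction and four lemmas. Until its last step, we assume that an integer $h\ge1$ satisfies

$$n2^h\le l/4\qquad\text{and}\qquad\rho<2^{-(h+2)n}.\tag{2}$$

We put $D=(n-1)h$ and show that more than $Dl/32$ queries are needed.

The idea is to hide a string $s$ of $D$ bits, which names a small cube. The singleton masses almost cancel the slope that the pairs create on this cube, so that $f$ is nearly minimal there. The pairs are divided into levels of rapidly decreasing weight, and the effect of bit $r+1$ on the slope is masked by levels $0,\dots,r$. We will show that removing these masks costs $\Omega(l)$ queries per bit on average.

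### 5.1 The instances

Let $N=l-(n-1)2^h-4$. Since $l\ge32$, condition (2) gives $N-1\ge l/2$, and so

$$(N-1)/2-n\ge3l/16.\tag{3}$$

We use the constants

$$C_1=(l^2)!,\qquad\gamma=(l^3C_1)^l+1,\qquad C=\gamma^{l^3},\qquad L=l^7C,$$

$$\varepsilon=2^{-h-2},\qquad\delta=\frac{\varepsilon}{n\gamma^{nN}},\qquad B_r=L^{D+2-r}\quad(0\le r\le D).$$

As $D\le l$, all have length polynomial in $l$. Note that $1/\delta\le\gamma^{nN+1}\le C$. Let $U$ be the $n\times N$ matrix with entries $U_{jt}=\gamma^{jt}$, and let $u^t$ be its $t$-th column. Then $0\le\delta(u^t)^Tx\le\varepsilon$ on $\mathcal X$.

**Scenarios.** Let $e_1,\dots,e_n$ be the unit vectors and $\mathbf 1$ their sum. The set $\Omega$ consists of:

- the *rows*, namely the zero vector and the vectors $a^{j,k}=e_j+(1-k2^{-h})e_n$ for $1\le j<n$ and $1\le k<2^h$;
- the *columns* $g^t=e_n+\delta u^t$ for $1\le t\le N$;
- the vectors $e_1,\dots,e_n$, $-e_n$ and $-\mathbf 1$.

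These are exactly $l$ distinct vectors. Let $A$ be the set of rows, so that $|A|N\le l^2/4$. A nonnegative scenario $c$ has regret $c^Tx$. The regrets of $-e_n$ and $-\mathbf 1$ are $1-x_n$ and $n-\mathbf 1^Tx$.

**Levels.** The zero row has level 0. If $k$ is an odd multiple of $2^{h-i}$, with $1\le i\le h$, then $a^{j,k}$ has level $(j-1)h+i$.

Cut a string $s\in\{0,1\}^D$ into $n-1$ blocks of $h$ bits. Let $k_j$ be the integer written in block $j$, most significant bit first. Define $\sigma(s)\in\{0,1\}^A$ by letting $\sigma_a(s)=1$ exactly when $a=0$, or $a=a^{j,k}$ with $k>k_j$.

When $k$ is an odd multiple of $2^{h-i}$, the condition $k>k_j$ says that the odd number $k/2^{h-i}$ exceeds the number written in the first $i$ bits of block $j$. This gives two properties.

- **(L1)** On rows of level at most $r$, the vector $\sigma(s)$ depends only on $s_1,\dots,s_r$.
- **(L2)** If $s$ and $s'$ first differ at bit $r$, then $\sigma(s)$ and $\sigma(s')$ differ on exactly one row of level $r$.

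**Masses.** For $W\in\mathbb R^{A\times N}$, put

$$G(W,s)=B_De_n+\sum_{a,t}W_{at}\big(\sigma_a(s)\,g^t+(1-\sigma_a(s))\,a\big)\in\mathbb R^n.\tag{4}$$

An *instance* is a triple $(s,W,v)$ with $s\in\{0,1\}^D$, $W\in\mathbb Z^{A\times N}$ and $v\in\mathbb Z^n$, such that

$$B_r<W_{at}\le2B_r\ \text{ whenever $a$ has level $r$},\qquad0<v_j-G_j(W,s)\le L\ \text{ for all }j.\tag{5}$$

Let $T=2l^2B_0$ and $Z=(n+2)T$. The instance defines the following mass function.

| Focal set | $Z$ times its mass |
|---|---|
| $\{a,g^t\}$, for $a\in A$ and $1\le t\le N$ | $W_{at}$ |
| $\{e_n,-e_n\}$ | $B_D$ |
| $\{e_j\}$, for $1\le j\le n$ | $T-v_j$ |
| $\{-\mathbf 1\}$ | $T$ |
| $\{0\}$ | $Z$ minus all the weights above |

All these weights are positive, because $0<v_j\le(l^2+2)B_0<T$ and the pairs have total weight less than $T$.

**Lemma 1.** *No point is $\rho$-optimal for two instances with different strings $s$.*

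*Proof.* By (1) and (4),

$$Zf(x)=nT-(v-G(W,s))^Tx+\Pi(x),\tag{6}$$

where

$$\Pi(x)=B_D(1-2x_n)^++\sum_{a,t}W_{at}\big((2\sigma_a(s)-1)(a-g^t)^Tx\big)^+.$$

Let $K\subset\mathcal X$ be the cube given by $1-\varepsilon\le x_n\le1$ and $\varepsilon\le x_j-k_j2^{-h}\le2\varepsilon$ for $j<n$. On $K$, the quantity

$$(a^{j,k}-g^t)^Tx=x_j-k2^{-h}x_n-\delta(u^t)^Tx$$

is nonnegative if $k\le k_j$, and at most $3\varepsilon-2^{-h}<0$ if $k>k_j$. We also have $(g^t)^Tx\ge0$ and $x_n\ge1/2$ there. Hence $\Pi=0$ and $Zf\le nT$ on $K$.

Let $x$ be $\rho$-optimal. Since $\operatorname{vol}(K)=\varepsilon^n>\rho$, some point of $K$ is not better than $x$. By (5) and (6), $\Pi(x)\le nL$. Every coefficient in $\Pi$ is at least $L^2$, so every positive part in $\Pi(x)$ is at most $n/L$. In particular, $x_n\ge1/4$.

Suppose that $x$ is also $\rho$-optimal for an instance with string $s'\ne s$. By (L2), some row $a$ has $\sigma_a(s)\ne\sigma_a(s')$. The two instances together give $|(a-g^t)^Tx|\le n/L$ for all $t$, and therefore $(g^2-g^1)^Tx\le2n/L$. However, $(g^2-g^1)^Tx\ge\delta x_n\ge1/(4C)>2n/L$. □

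### 5.2 What the queries leave undetermined

The answer to a sum query, multiplied by $Z$, equals $\langle Q,W\rangle=\sum_{a,t}Q_{at}W_{at}$ plus a term that depends on the instance only through $v$ and $\sum_{a,t}W_{at}$. Here $Q\in\{0,1\}^{A\times N}$ is determined by the query.

Let $E_r$ be the space of real $A\times N$ matrices in which every row sums to zero and all rows of level greater than $r$ vanish. For a list $\mathcal Q$ of query matrices, put

$$E_r(\mathcal Q)=\{\Delta\in E_r:\langle Q,\Delta\rangle=0\ \text{ for all }Q\in\mathcal Q\}.$$

Adding an element of $E_r(\mathcal Q)$ to $W$, with $v$ fixed, changes no answer to these queries. Define

$$d_r(\mathcal Q,s)=\dim\{\Delta^T\sigma(s):\Delta\in E_r(\mathcal Q)\}.$$

By (L1), this number depends on $s$ only through $s_1,\dots,s_r$. For $r\ge1$, let $\pi_r$ restrict a matrix to its rows of level $r$, and put

$$\omega_r(\mathcal Q)=\dim\pi_r(E_r)-\dim\pi_r(E_r(\mathcal Q)).$$

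**Lemma 2.**

*(a) We have $d_r(\emptyset,s)=N-1$, and $d_r(\mathcal Q,s)$ is nondecreasing in $r$. Appending a query lowers it by 0 or 1.*

*(b) Appending a query does not decrease $\omega_r$, and $\sum_{r=1}^D\omega_r(\mathcal Q)\le|\mathcal Q|$.*

*(c) If $s$ and $s'$ first differ at bit $r$, then $d_r(\mathcal Q,s)+d_r(\mathcal Q,s')\ge N-1-\omega_r(\mathcal Q)$.*

*Proof.* (a) The entries of $\Delta^T\sigma(s)$ sum to zero, and without queries the row of level 0 alone produces every such vector. The spaces $E_r(\mathcal Q)$ increase with $r$, and a query imposes one linear equation.

(b) The first claim holds because $E_r(\mathcal Q)$ can only shrink. The kernel of $\pi_r$ on $E_r(\mathcal Q)$ is $E_{r-1}(\mathcal Q)$, and its kernel on $E_r$ is $E_{r-1}$. Writing $\kappa_r=\dim E_r-\dim E_r(\mathcal Q)$, we obtain $\omega_r(\mathcal Q)=\kappa_r-\kappa_{r-1}$. The sum is thus $\kappa_D-\kappa_0\le|\mathcal Q|$.

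(c) Let $a$ be the row given by (L2). For $\Delta\in E_r(\mathcal Q)$, the vector $\Delta^T\sigma(s)-\Delta^T\sigma(s')$ is, up to sign, row $a$ of $\Delta$. The possible values of this row form a space of dimension at least $N-1-\omega_r(\mathcal Q)$, since projecting further does not increase the codimension. This space lies in the sum of the two spaces whose dimensions are $d_r(\mathcal Q,s)$ and $d_r(\mathcal Q,s')$. □

As long as $d_r\ge n$, the levels up to $r$ can imitate any change of slope without affecting the answers.

**Lemma 3.** *If $d_r(\mathcal Q,s)\ge n$, then for every $y\in\mathbb R^n$ there is an integer matrix $\Delta\in E_r(\mathcal Q)$ with*

$$\|\delta U\Delta^T\sigma(s)-y\|\le C\qquad\text{and}\qquad\|\Delta\|\le C(1+\|y\|).$$

*Proof.* The space $E_r(\mathcal Q)$ is the kernel of a 0–1 matrix with at most $l^2$ columns. By Cramer's rule, it has an integer basis with entries bounded by $C_1$ in absolute value. Choose basis elements $\Delta_1,\dots,\Delta_n$ for which the vectors $w^i=\Delta_i^T\sigma(s)$ are linearly independent. Then $\|w^i\|\le lC_1$.

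We first show that $J=U[w^1\cdots w^n]$ is invertible. Its determinant is the value at $\gamma$ of the integer polynomial

$$P(\xi)=\det\Big(\sum_{t=1}^Nw^i_t\,\xi^{jt}\Big)_{1\le j,i\le n}.$$

Replacing the $w^i$ by another basis of their span multiplies $P$ by a nonzero constant. Take a basis whose last nonzero entries occur at positions $t_1<\dots<t_n$. In the expansion of the determinant, the term of a permutation $\theta$ then has degree $\sum_jj\,t_{\theta(j)}$. Only the identity maximizes this degree, so $P\ne0$.

The coefficients of the original $P$ have absolute value at most $n!\,(l^2C_1)^n<\gamma$. A nonzero integer root must divide the lowest nonzero coefficient. Hence $P(\gamma)\ne0$.

Now $J$ is an invertible integer matrix with $\|J\|\le l^2C_1\gamma^{nN}\le\gamma^{nN+1}$. Put $\alpha=\delta^{-1}J^{-1}y$. Cramer's rule and $n!\le\gamma$ give $\|\alpha\|\le\gamma^{(nN+1)(n+1)}\|y\|$. Take $\Delta=\sum_i\lfloor\alpha_i\rfloor\Delta_i$. Then

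$$\|\delta U\Delta^T\sigma(s)-y\|\le n\delta\|J\|\le l^2C_1\le C.$$

Moreover, $\|\Delta\|\le nC_1(1+\|\alpha\|)\le C(1+\|y\|)$, because $nC_1\le\gamma$ and $(nN+1)(n+1)+1\le l^3$. □

### 5.3 Counting the queries

Fix a deterministic algorithm that makes exactly $\tau$ queries, and run it on a uniformly random instance. Every pair $(s,W)$ admits exactly $L^n$ vectors $v$. Thus $s$ and the entries of $W$ are independent and uniform on their ranges and, given them, $v$ is uniform subject to (5).

Let $\mathcal Q_i$ list the first $i$ query matrices. For $0\le r<D$, let $\tau_r$ be the first $i$ with $d_r(\mathcal Q_i,s)=n$, or $\tau_r=\tau$ if there is none. By Lemma 2(a),

$$\tau_0\le\dots\le\tau_{D-1}\qquad\text{and}\qquad d_r(\mathcal Q_{\tau_r},s)\ge n.\tag{7}$$

The *view* $V_r$ consists of $s_1,\dots,s_r$ and of the first $\tau_r$ queries with their answers. It determines $V_0,\dots,V_{r-1}$. The next lemma says that it reveals almost nothing about the following bit.

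**Lemma 4.** *Let $0\le r<D$. If an event $\mathcal E$ and a guess $\varphi\in\{0,1\}$ are determined by $V_r$, then*

$$\Pr(\mathcal E\text{ and }s_{r+1}=\varphi)\le\tfrac12\Pr(\mathcal E)+l^{-3}.$$

*Proof.* Call an instance *interior* if both of the following hold:

- each entry of $W$ in a row of level at most $r$ stays in its range (5) under any integer change of size at most $2l^2CB_{r+1}$;
- $C<v_j-G_j(W,s)\le L-C$ for all $j$.

By a union bound, an instance fails to be interior with probability at most

$$\frac{l^2}4\cdot\frac{4l^2CB_{r+1}}{B_r}+\frac{2nC}L\le2l^{-3}.$$

Given an interior instance $(s,W,v)$, obtain $s'$ by flipping bit $r+1$ of $s$, and put $y=G(W,s)-G(W,s')$. By (L1), $y$ depends only on $s$ and on the rows of $W$ of level greater than $r$. The coordinates of the scenarios $a$ and $g^t$ lie in $[0,2]$, so $\|y\|\le l^2B_{r+1}$.

By (7), Lemma 3 applies to $\mathcal Q_{\tau_r}$, $s$ and $y$. Choose $\Delta$ by a fixed rule from these three objects. It satisfies $\|\Delta\|\le2l^2CB_{r+1}$. Its rows sum to zero, and $\sigma(s')$ agrees with $\sigma(s)$ on its nonzero rows. Therefore

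$$G(W+\Delta,s')=G(W,s')+\delta U\Delta^T\sigma(s),$$

and this vector is within $C$ of $G(W,s)$ in every coordinate. It follows that $(s',W+\Delta,v)$ satisfies (5), so it is an instance.

By induction on the queries, the algorithm asks the same first $\tau_r$ queries on both instances and receives the same answers. Their first $r$ bits agree, so they have the same $\tau_r$ and the same view $V_r$.

The map $(s,W,v)\mapsto(s',W+\Delta,v)$ is injective on interior instances. Indeed, the image determines $v$, $s$, $V_r$ and the rows of $W$ of level greater than $r$. These determine $y$, then $\Delta$, and finally $W$.

We thus have an injection that preserves $V_r$ and flips $s_{r+1}$. As the distribution is uniform,

$$\Pr(\mathcal E\text{ and }s_{r+1}=\varphi)-2l^{-3}\le\Pr(\mathcal E\text{ and }s_{r+1}\ne\varphi),$$

which is the claim. □

*Proof (of Proposition 2).* First assume (2), and let $\tau=\lfloor Dl/32\rfloor$. We show that the deterministic algorithm fixed above succeeds with probability less than $2/3$. By averaging over random choices, this also excludes every randomized algorithm with at most $\tau$ queries.

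*Step 1: about half of the bits are costly.* For $1\le r<D$, let $\varphi_r$ be the value of bit $r$ that, together with the true bits $s_1,\dots,s_{r-1}$, gives the larger value of $d_r(\mathcal Q_{\tau_{r-1}},\cdot)$. In case of a tie, take $\varphi_r=0$. Then $\varphi_r$ is determined by $V_{r-1}$. Let $Y_r$ be the indicator of $s_r=\varphi_r$, and let $Y=\sum_{r=1}^{D-1}Y_r$. By Lemma 2(b) and (c),

$$Y_r=1\quad\Longrightarrow\quad d_r(\mathcal Q_{\tau_{r-1}},s)\ge\frac{N-1-\omega_r(\mathcal Q_\tau)}2.\tag{8}$$

The variables $Y_1,\dots,Y_{r-1}$ are determined by $V_{r-1}$. By Lemma 4, no function of them predicts $Y_r$ with probability above $1/2+l^{-3}$. Equivalently, replacing $Y_r$ by an independent fair bit changes the law of $(Y_1,\dots,Y_r)$ by at most $l^{-3}$ in total variation. By induction, the law of $Y$ is within $(D-1)l^{-3}$ of the binomial law with parameters $D-1$ and $1/2$. The symmetry of that law and Chebyshev's inequality give

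$$\Pr\Big(1+Y<\frac D4\Big)\le\frac{2(D-1)}{(D+2)^2}+\frac{D-1}{l^3}\le\frac16+\frac{D-1}{l^3}.\tag{9}$$

The last inequality amounts to $(D-4)^2\ge0$.

*Step 2: the last bit usually stays hidden.* Let $\mathcal B$ be the event $\tau_{D-1}<\tau$. On $\mathcal B$, we have $d_r(\mathcal Q_{\tau_r},s)=n$ for all $r<D$. Each query lowers $d_r$ by at most one, so

$$\tau_0\ge N-1-n\qquad\text{and}\qquad\tau_r-\tau_{r-1}\ge d_r(\mathcal Q_{\tau_{r-1}},s)-n.$$

Keep $\tau_0$ and the increments with $Y_r=1$. By (8), Lemma 2(b) and (3),

$$\tau>\tau_{D-1}\ge(1+Y)\Big(\frac{N-1}2-n\Big)-\frac12\sum_{r=1}^D\omega_r(\mathcal Q_\tau)\ge(1+Y)\frac{3l}{16}-\frac\tau2.$$

Thus $\mathcal B$ implies $1+Y<8\tau/l\le D/4$, and (9) bounds $\Pr(\mathcal B)$.

Outside $\mathcal B$, the view $V_{D-1}$ contains the whole run and determines the output. By Lemma 1, a successful output determines $s_D$. The event $\mathcal B$ is itself determined by $V_{D-1}$, so Lemma 4 bounds the probability of success by

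$$\Pr(\mathcal B)+\frac{1-\Pr(\mathcal B)}2+\frac1{l^3}\le\frac7{12}+\frac D{l^3}<\frac23.$$

Hence more than $Dl/32$ queries are needed under (2).

*Step 3: choice of the parameters.* Let $\beta=\log(1/\rho)>6$. If $\beta>3n$, then $h=1$ satisfies (2), and we take the largest $h$ that does. By maximality, either $\log(l/n)<h+3$ or $\beta\le(h+3)n$. In both cases,

$$\min\{\beta,\ n\log(l/n)\}\le(h+3)n\le8D.$$

If $\beta\le3n$, use the construction with $h=1$ in dimension $n'=\lceil\beta/3\rceil-1$. Then $2\le n'<n$, condition (2) holds for $n'$, and $\beta\le3(n'+1)\le9(n'-1)=9D$. Append $n-n'$ zero coordinates to every scenario. The objective ignores the new variables, so they do not affect $\rho$-optimality.

In either case, $Dl/32\ge\frac l{288}\min\{\beta,\ n\log(l/n)\}$. □

*Remark 1.* The notion of $\rho$-optimality depends only on how $f$ ranks the solutions. The differences in value that separate solutions in our instances are exponentially small. Proposition 2 therefore says nothing about algorithms that are allowed a fixed additive or relative error in $f$.

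## 6 When an exact optimum is required

We return to the task solved in [11, Proposition 3].

**Proposition 3.** *Let $\mathcal X=[0,1]^n$. Consider the number of evaluation queries needed to solve (CGMR) exactly with probability at least $2/3$, in the worst case over sets of $l$ scenarios.*

*(i) For $2\le n\le l/16$, it is at least $\frac1{288}\,nl\log(l/n)$, even for 2-additive belief functions.*

*(ii) For every fixed $n\ge2$, it is $\Theta(l\log l)$, both for 2-additive belief functions and for all 2-monotone capacities.*

*(iii) For every fixed $\lambda>0$ and all $n\ge\lambda l$, it is $\Theta(l^2)$ for 2-additive belief functions.*

*Proof.* Part (i) is Proposition 2 with $\rho=0$, since evaluation queries are sum queries. Part (ii) follows from (i) and Proposition 1(ii).

For the lower bound in (iii), let $l$ be large, apply (i) in dimension $\min\{n,\lfloor l/16\rfloor\}$, and append zero coordinates to the scenarios. For the upper bound, recover $m$ with $l(l+1)/2$ queries and minimize (1) by the explicit linear program of [11, Proposition 1]. □

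*Remark 2.* The algorithm in (iii) is deterministic and nonadaptive, and it runs in polynomial time on rational data. In that regime, adaptivity, randomization, unlimited computation and sum queries together save at most a constant factor.

## 7 Conclusion

The methods of [11] pay $l$ queries for each subgradient. We have proved that this cost cannot be amortized: for $2\le n\le l/16$ and $(n/l)^n\le\rho<1/64$, finding a $\rho$-optimal solution takes $\Theta(l\log(1/\rho))$ queries. Over this range, focal sets of size at most two on the unit cube are as hard as arbitrary 2-monotone capacities on arbitrary polytopes.

For exact optimization, we have determined the order of the query complexity in the two regimes of Proposition 3(ii) and (iii). For other values of $n$, a gap remains between the lower bound $\Omega(nl\log(l/n))$ and the upper bound on the cube, which is $O(n^2l\log l)$ in general and also $O(l^2)$ in the 2-additive case. We also leave open whether comparable lower bounds hold for masses with a polynomially bounded common denominator.
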